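# A Sharp Threshold for Stabilizing the Modified LS Method by a Line Search

Claude

*Autonomous unpublished manuscript*

The modified Liu–Storey (MLS) method has two parameters $u\ge1$ and $\nu\ge0$. We determine when its step lengths can be chosen to preserve, under small errors, the local orthogonality relations of the linear conjugate gradient method. For nearly quadratic, strongly convex problems with Hessian norm at most $L$, the threshold is
$$\nu=\frac{1+u}{\min\{2+u,\,4\}}\,L .$$
At or above it, a parameter-free line search reduces the gradient norm by a factor $\tau$ within $\frac12\sqrt\kappa\ln(3\sqrt\kappa/\tau)+2$ iterations, provided that the relative errors are polynomially small in $\tau/\kappa$, where $\kappa$ is the condition number. Below it, there are quadratics on which every choice of step lengths amplifies a sufficiently small initial error exponentially.

## 1. Introduction

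Conjugate gradient methods for the problem
$$\min_x f(x)\tag{1.1}$$
generate iterates by
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$
where $g_k=g(x_k)=\nabla f(x_k)$ and $\alpha_k>0$. The LS method [1] takes
$$\beta_k=-\frac{g_k^T(g_k-g_{k-1})}{g_{k-1}^Td_{k-1}}.\tag{1.3}$$
Building on Yu et al. [2], Liu and Du [3] proposed the MLS method, in which
$$\beta_k=\max\left\{0,\ \frac{\|g_k\|^2-|g_k^Tg_{k-1}|-\nu\alpha_{k-1}g_k^Td_{k-1}}{u|g_k^Td_{k-1}|-g_{k-1}^Td_{k-1}}\right\},\qquad u\ge1,\ \nu\ge0.\tag{1.4}$$
The case $\nu=0$ is called the LS1 method in [3], and the term containing $\nu$ is of the kind introduced by Dai and Liao [4]. Liu and Du proved sufficient descent and global convergence under the strong Wolfe line search. Their results hold for every $\nu\ge0$, so they do not show what the new term achieves. They also leave open whether (1.4) retains the $\sqrt\kappa$ iteration bound of the linear conjugate gradient (CG) method once the computation is slightly perturbed.

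For linear problems the effect of perturbations has a long history. Hestenes and Stiefel [5] studied how a loss of orthogonality propagates, and Paige [6] found that some algebraically equivalent forms of the Lanczos method are unstable. The theory of Paige [7] and Greenbaum [8] yields the $\sqrt\kappa$ bound for perturbed recurrences in which consecutive residuals stay nearly orthogonal. That hypothesis must be checked for each variant; see [9].

In nonlinear methods, $g_k^Tg_{k-1}$ has been used to trigger restarts [10] and to switch formulas [11]. Das Gupta et al. [12] gave smooth strongly convex examples on which classical formulas do no better than steepest descent, and Karimi and Vavasis [13] obtained acceleration by adding accelerated gradient steps.

In this paper formula (1.4) is left unchanged, and only the step lengths are chosen. Put
$$\nu_*=\frac{1+u}{\min\{2+u,\,4\}}.\tag{1.5}$$
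For nearly quadratic, strongly convex problems with Hessian norm at most $L$, we prove the following.

1. If $\nu\ge\nu_*L$, it suffices to end each line search before the gradient turns through more than a right angle. Polynomially small errors are then amplified only polynomially, and the classical CG bound holds (Theorem 3.3 and Corollary 3.4).
2. If $\nu<\nu_*L$, no choice of steps prevents exponential amplification of sufficiently small errors on certain quadratics (Theorem 4.1). If $\nu<(1+u)L/4$, any inexact step on a large second-difference matrix leads to a loss of orthogonality of constant size (Theorem 4.2).
3. With the exact line search, one small error can raise the iteration count to order $\kappa\ln(1/\tau)$ for small $\tau$, whatever the value of $\nu$. The same is true of the new line search if $\nu<(1+u)L/4$ (Theorem 4.3).

Thus the term added in [3] is what makes stabilization possible, and one line search succeeds whenever any line search does.

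## 2. The Right-Angle Line Search and the Propagation of Errors

**MLS Method with the Right-Angle Line Search**

*Step 1.* Choose $x_0$, and put $d_0=-g_0$ and $k=0$.

*Step 2.* If $g_k=0$, stop. Otherwise let $\alpha_k$ be the smallest positive zero of
$$\alpha\mapsto\min\{-g(x_k+\alpha d_k)^Td_k,\ \ g(x_k+\alpha d_k)^Tg_k\}.\tag{2.1}$$

*Step 3.* Obtain $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.4), increase $k$ by one, and return to Step 2.

**Lemma 2.1.** *If $f\in C^1$ has a bounded level set $\{f\le f(x_0)\}$, then the method is well defined, $f(x_k)$ decreases, and $g_k^Td_k\le-\|g_k\|^2$.*

*Proof.* If $d_k$ is a descent direction, (2.1) is positive at $0$ and nonpositive at the first stationary point of $f$ on the ray. Hence $\alpha_k$ exists, $f$ decreases along the step, and $g_{k+1}^Td_k\le0$. The last assertion follows by induction, since $\beta_{k+1}\ge0$. □

Dividing $f$ and $\nu$ by $L$ leaves the iterates unchanged, so **from now on $L=1$**. We write $c=1+u$, $t^\pm=\max\{\pm t,0\}$, and
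$$N_k=\|g_k\|^2,\quad G_k=-g_k^Td_k,\quad Q_k=\frac1{\alpha_k},\quad E_k=\frac{\beta_k}{\alpha_{k-1}},\quad \varphi_k=\frac{\beta_kN_{k-1}}{N_k},$$
with $E_0=0$. The *defects* of step $k$ are
$$\xi_k=-\frac{g_{k+1}^Td_k}{N_k},\qquad \zeta_k=\frac{g_{k+1}^Tg_k}{N_k},\qquad D_k=|\xi_k|+|\zeta_k|.\tag{2.2}$$
Both vanish for linear CG. The exact line search imposes $\xi_k=0$, and Step 2 imposes $\min\{\xi_k,\zeta_k\}=0$.

**Assumption H.** The matrix $A$ is symmetric with spectrum in $[1/\kappa,1]$, the steps $\alpha_k$ are positive, $\beta_k$ is given by (1.4) for $k\ge1$, $\beta_0=0$, and
$$\|d_k+g_k-\beta_kd_{k-1}\|\le\varepsilon\|g_k\|,\qquad \|g_{k+1}-g_k-\alpha_kAd_k\|\le\varepsilon\|\alpha_kd_k\|.\tag{2.3}$$

We call such a sequence an *$\varepsilon$-run*. An example is the MLS method on a function with $\|\nabla^2f-A\|\le\varepsilon$ along the steps. The right-angle line search may also be inexact. We require only
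$$|\min\{\xi_k,\zeta_k\}|\le\varepsilon.\tag{2.4}$$

Put $\ell_k=Q_k(\xi_k-\zeta_k)$, $v_k=(-1)^kg_k/\|g_k\|$, $r_k=\|g_k\|/\|g_{k-1}\|$, and $a_k=Q_kr_{k+1}$.

**Lemma 2.2.** *Let $k\ge1$ and $\beta_k>0$. Suppose that $d_k=-g_k+\beta_kd_{k-1}$ and $g_{j+1}=g_j+\alpha_jAd_j$ for $j=k-1,k$. Then*
$$\ell_k=\varphi_k\Big[2Q_{k-1}\zeta_{k-1}^-+(Q_k+cE_k-\nu)\xi_{k-1}^++\big((u-1)E_k+\nu-Q_k\big)\xi_{k-1}^-\Big],\tag{2.5}$$
$$Av_k=a_kv_{k+1}+(Q_k+E_k)v_k+\varphi_ka_{k-1}v_{k-1},\qquad G_k=N_k(1+\varphi_k\xi_{k-1}).\tag{2.6}$$

*Proof.* Write $\xi=\xi_{k-1}$ and $\zeta=\zeta_{k-1}$. By the symmetry of $A$,
$$N_k(\xi_k-\zeta_k)=-\beta_kg_{k+1}^Td_{k-1}=\beta_k\big[\xi N_{k-1}-\alpha_kQ_{k-1}d_k^T(g_k-g_{k-1})\big].$$
Eliminating $\beta_kG_{k-1}$ by (1.4), we get
$$\begin{aligned}d_k^T(g_k-g_{k-1})&=-N_k+\zeta N_{k-1}+\beta_k(G_{k-1}-\xi N_{k-1})\\&=N_{k-1}\big[\zeta-|\zeta|+\nu\alpha_{k-1}\xi-\beta_k(\xi+u|\xi|)\big].\end{aligned}$$
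These equations give (2.5). The relations (2.6) restate $Ag_k=-Q_k(g_{k+1}-g_k)+E_k(g_k-g_{k-1})$ and $G_k=N_k-\beta_kg_k^Td_{k-1}$. □

If $d_0=-g_0$, then (2.6) holds also for $k=0$, without the terms containing $\varphi_k$.

With the exact line search, (2.5) reads $\ell_k=2\varphi_k\ell_{k-1}^+$, so a small positive $\ell_k$ doubles at every step. With the right-angle line search it reads
$$\xi_k=\varphi_km_k^+\xi_{k-1},\qquad m_k=1+\frac{cE_k-\nu}{Q_k}.\tag{2.7}$$
Individual factors $m_k$ can be very large even when $\nu=\nu_*$. The main point will be to bound their products.

We use two classical facts. Given positive numbers $Q_0,\dots,Q_n$ and $E_1,\dots,E_n$, let $T(Q,E)=BB^T$, where $B$ is lower bidiagonal with diagonal $\sqrt{Q_j}$ and subdiagonal $\sqrt{E_j}$. This matrix has diagonal entries $Q_j+E_j$ and off-diagonal entries $\sqrt{Q_jE_{j+1}}$. Let $e_0,\dots,e_n$ be the coordinate vectors. Linear CG for $T(Q,E)$ with $g_0=e_0$ has, for $j\le n$,
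$$\alpha_j=1/Q_j,\qquad\beta_j=E_j/Q_{j-1},\qquad g_j=(-1)^j\sqrt{\beta_1\cdots\beta_j}\;e_j .\tag{2.8}$$
Also, linear CG for a matrix of condition number at most $\kappa$ satisfies
$$\|g_n\|\le2\sqrt\kappa\,\exp(-2n/\sqrt\kappa)\,\|g_0\|.\tag{2.9}$$
See [5, 9].

## 3. The Stability and the Convergence Rate

The first lemma is a version of Paige's bound on Ritz values [7]. We include a short proof, based on the quadratic identity for the Green function of a Jacobi matrix (see [14]).

**Lemma 3.1.** *Let $A$ be symmetric with spectrum in $[\mu,1]$, where $\mu\ge0$. Let $v_0,\dots,v_{k+1}$ be unit vectors such that, with $a_{-1}=0$ and $M\ge1$,*
$$\|Av_j-a_jv_{j+1}-b_jv_j-a_{j-1}v_{j-1}\|\le\eta,\quad|v_j^Tv_{j+1}|\le\eta,\quad|a_j|\le M\qquad(0\le j\le k).$$
*Let $T$ be symmetric tridiagonal with diagonal $b_0,\dots,b_k$ and off-diagonal $a_0,\dots,a_{k-1}$. There is an absolute constant $C$ such that, if $0<\gamma\le1$ and $C(k+1)M\eta\le\gamma^2$, then the spectrum of $T$ lies in $[\mu-2\gamma,1+2\gamma]$.*

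*Proof.* Let $z=\mu-\gamma$ and $R=(A-zI)^{-1}$. Put
$$X_j=v_j^TRv_j\in[1/2,1/\gamma],\qquad Z_j=\tfrac12-a_jv_j^TRv_{j+1},\qquad Z_{-1}=\tfrac12.$$
Taking inner products of the recurrence with $Rv_j$ and with $R(a_jv_{j+1}-a_{j-1}v_{j-1})$ gives
$$(b_j-z)X_j=Z_j+Z_{j-1}+O(\eta/\gamma),\tag{3.1}$$
$$a_j^2X_{j+1}-a_{j-1}^2X_{j-1}=(b_j-z)(Z_j-Z_{j-1})+O(M\eta/\gamma).$$
Multiply the second equation by $X_j$, substitute (3.1), and sum. Since $|Z_j-Z_{j-1}|\le2M/\gamma$, we obtain
$$Z_j^2-a_j^2X_jX_{j+1}=\tfrac14+O\big((k+1)M\eta/\gamma^2\big)\ge\tfrac18 .$$
The Cauchy–Schwarz inequality gives $(Z_j-\frac12)^2\le a_j^2X_jX_{j+1}<Z_j^2$, so $Z_j>0$. Hence the matrices
$$\begin{pmatrix}Z_j/X_j&a_j\\a_j&Z_j/X_{j+1}\end{pmatrix}$$
are positive definite. By (3.1), $T-zI$ is the sum of these blocks for $j<k$, two positive diagonal entries, and a diagonal matrix of norm $O(\eta/\gamma)\le\gamma$. This proves the lower bound. For the upper bound, repeat the argument with $-A$, $-T$ and $z=-1-\gamma$. □

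The next lemma is the source of the number $\nu_*$. Its parametrization comes from the theory of chain sequences [15].

**Lemma 3.2.** *Let $T(Q,E)$ have order $k+1$ and all eigenvalues less than $1$. Put*
$$t_j=\frac{E_j}{Q_j},\qquad m_j=1+\frac{cE_j-\nu_*}{Q_j},\qquad p=\frac{\max\{c,3\}}2 .$$
*If $\Theta\ge1$ and $t_i\cdots t_l\le\Theta$ for all $1\le i\le l\le k$, then*
$$m_i^+\cdots m_l^+\le(1+c\Theta)(4\Theta)^p\qquad(1\le i\le l\le k).\tag{3.2}$$

*Proof.* The pivots of $I-T(Q,E)$ are positive. They satisfy $\pi_0=1-Q_0$ and $\pi_j=1-Q_j-E_j-Q_{j-1}E_j/\pi_{j-1}$. Thus the numbers $y_j=Q_j/(Q_j+\pi_j)$ lie in $(0,1)$, and
$$\frac{E_j}{1-y_{j-1}}+\frac{Q_j}{y_j}=1 .$$
Consequently
$$m_j+H(y_j)=t_jF(y_{j-1}),\qquad F(y)=c-\frac{\nu_*}{1-y},\quad H(y)=\frac{\nu_*}y-1.\tag{3.3}$$
Let $q=p/(p-1)\in(1,3]$. We claim that, for $0<y<1$,
$$F(y)>0\quad\Longrightarrow\quad\Big(\frac{F(y)}p\Big)^q\le\frac{H(y)}{p-1}.\tag{3.4}$$

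(i) Let $c\ge3$, so that $\nu_*=c/4=p/2$. Put $z=F(y)/p-1\in(-1,\frac12)$. Then $H(y)/(p-1)=1+qz/(1-2z)$. The quotient $((1+z)^q-1)/q$ is nondecreasing in $q$, and therefore
$$\frac{(1+z)^q-1}q\le z+z^2+\frac{z^3}3=\frac z{1-2z}-\frac{z^2(1+z)(3+2z)}{3(1-2z)}\le\frac z{1-2z}.$$

(ii) Let $c\le3$, so that $\nu_*=c/(c+1)$ and $p=3/2$. Now $F(y)=c(\nu_*-y)/(1-y)$, and (3.4) becomes
$$4c^3y(\nu_*-y)^2\le27(1-y)^3\qquad(0<y<\nu_*).$$
The left side increases with $c$, and the case $c=3$ is covered by (i). This proves (3.4).

To prove (3.2), we may assume that $m_i,\dots,m_l$ are positive and that one of them exceeds $1$. Let $s\le l$ be the last index with $m_s>1$. By (3.3),
$$t_sF(y_{s-1})>\nu_*/y_s>\nu_* .$$
If $i\le j<s$ and $F(y_j)>0$, then (3.4) and the weighted arithmetic–geometric mean inequality give
$$t_jF(y_{j-1})=m_j+H(y_j)\ge p\,m_j^{1/p}\Big(\frac{H(y_j)}{p-1}\Big)^{1/q}\ge m_j^{1/p}F(y_j).$$
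In particular $F(y_{j-1})>0$, so by backward induction this inequality holds for all $i\le j<s$. Multiplying, and using $F<c\le4\nu_*$, we get
$$(m_i\cdots m_{s-1})^{1/p}\le t_i\cdots t_{s-1}\frac{F(y_{i-1})}{F(y_{s-1})}\le4\,t_i\cdots t_s\le4\Theta .$$
Finally, $m_s\le1+c\Theta$, and the later factors are at most $1$. □

**Theorem 3.3.** *Let $\nu\ge\nu_*$. There is a constant $C=C(u,\nu)$ with the following property. Let $n\ge0$, $K\ge\max\{2,\kappa,n\}$ and $0<\varepsilon\le K^{-2C}$. Suppose that Assumption H and (2.4) hold, and that*
$$\|g_{k+1}\|\ge\|g_k\|/K>0\qquad(0\le k\le n).\tag{3.5}$$
*Then $\|g_k\|\le\sqrt\kappa\,\|g_j\|$ for $j\le k\le n+1$, and*
$$\max_{k\le n}D_k\le K^C\varepsilon,\qquad\|g_n\|\le3\sqrt\kappa\,\exp(-2n/\sqrt\kappa)\,\|g_0\|.\tag{3.6}$$

*Proof.* Write $O^*(t)$ for a quantity bounded by $K^{C'}t$, where $C'$ depends only on $u$ and $\nu$. The exponent $C$ is chosen last. Put $\delta=\varepsilon^{3/4}$ and $\gamma=\varepsilon^{1/4}$. Our induction hypothesis at $k$ is
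$$\tfrac12\le\frac{G_j}{N_j}\le2,\quad N_j\le\kappa N_i\quad(i\le j\le k),\qquad|\varphi_j-1|\le\gamma,\quad D_{j-1}\le\delta\quad(1\le j\le k).\tag{3.7}$$
It holds for $k=0$. Assume it for some $k\le n$. The estimates below are derived from (3.7) afresh at each $k$, so their exponents do not depend on $k$.

(i) *Bounds for the steps.* Let $j\le k$. Products of consecutive $\varphi_i$ are at most $2$, so (2.3) gives
$$\tfrac12\|g_j\|\le\|d_j\|\le4N_j\sum_{i\le j}\|g_i\|^{-1}=O^*(\|g_j\|).$$
Since $\xi_j\ge-\varepsilon$ and
$$G_j-\xi_jN_j=d_j^T(g_{j+1}-g_j)\ge\alpha_j\|d_j\|^2/(2\kappa),$$
we have $\alpha_j=O^*(1)$. By (2.4), one of $d_j^T(g_{j+1}-g_j)$ and $-g_j^T(g_{j+1}-g_j)$ is at least $N_j/4$. As $\|g_{j+1}-g_j\|\le2\alpha_j\|d_j\|$, this gives $Q_j=O^*(1)$.

For $W_j=g_j^TA^{-1}g_j$ we now obtain
$$W_{j+1}=W_j-\alpha_j(G_j+\xi_jN_j)+O^*(\varepsilon N_j)\le W_j.$$
Hence $N_{k+1}\le W_{k+1}\le W_i\le\kappa N_i$ for $i\le k$.

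(ii) *A first bound for the defects.* By (i) and (3.5), the errors in (2.3) change the identities of Lemma 2.2 by $O^*(\varepsilon)$, after the last identity is divided by $N_j$. By (2.4), $\xi_j^-,\zeta_j^-\le\varepsilon$. Thus $\xi_0-\zeta_0=O^*(\varepsilon)$ and, with $m_j$ from (2.7),
$$\xi_j-\zeta_j=\varphi_jm_j\xi_{j-1}^++O^*(\varepsilon)\qquad(1\le j\le k).\tag{3.8}$$
Condition (2.4) also implies
$$\xi_j^+\le(\xi_j-\zeta_j)^++\varepsilon,\qquad D_j\le|\xi_j-\zeta_j|+2\varepsilon.\tag{3.9}$$
Therefore $D_k=O^*(\delta)$. By (2.6), $G_j/N_j=1+O^*(\delta)$ for $j\le k$. Formula (1.4) then gives $\varphi_j=1+O^*(\delta)$ for $1\le j\le k+1$, and so $G_{k+1}/N_{k+1}=1+O^*(\delta)$. To obtain (3.7) at $k+1$, it remains to prove $D_k\le\delta$.

(iii) *The tridiagonal matrix.* Put $\tilde E_j=r_j^2Q_{j-1}=E_j+O^*(\delta)$, and let $T_k=T(Q,\tilde E)$ have order $k+1$. Its off-diagonal entries are the $a_j$, and $v_j^Tv_{j+1}=-\zeta_j/r_{j+1}$. By (2.6), Lemma 3.1 applies with $M=O^*(1)$ and $\eta=O^*(\gamma^3)$. Hence
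$$\operatorname{spec}T_k\subset[1/\kappa-2\gamma,\ 1+2\gamma].\tag{3.10}$$

(iv) *The improved bound.* Apply Lemma 3.2 to $T_k/(1+3\gamma)$. Here
$$t_i\cdots t_l=\frac{N_lQ_{i-1}}{N_{i-1}Q_l}=O^*(1).$$
Thus all consecutive products of the numbers $\tilde m_j^+$ are $O^*(1)$, where $\tilde m_j=1+(c\tilde E_j-(1+3\gamma)\nu_*)/Q_j$.

Since $\nu\ge\nu_*$, we have $(\varphi_jm_j)^+\le\tilde m_j^++O^*(\gamma)$. From (3.8), (3.9) and $\gamma\delta=\varepsilon$,
$$\xi_j^+\le\tilde m_j^+\xi_{j-1}^++O^*(\varepsilon)\qquad(1\le j\le k).$$
Iterating gives $\xi_j^+=O^*(\varepsilon)$ for $j\le k$. Then (3.8) and (3.9) give $D_k=O^*(\varepsilon)\le\delta$. This completes the induction and proves the first bound in (3.6).

By (2.8), the $n$th residual of linear CG for $T_n$ has norm $\|g_n\|/\|g_0\|$. By (3.10), $T_n$ has condition number at most $\kappa(1+O^*(\gamma))$. The second bound in (3.6) follows from (2.9). □

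Hypothesis (3.5) excludes only a very large gain in a single step. It can be removed in two ways.

**Corollary 3.4.** *Let $\nu\ge\nu_*$, and suppose that Assumption H and (2.4) hold. There is a constant $C=C(u,\nu)$ such that the following statements are true.*

(i) *If $0<\tau\le\frac12$ and $\varepsilon\le(\tau/\kappa)^C$, then $\|g_k\|\le\tau\|g_0\|$ for some*
$$k\le\tfrac12\sqrt\kappa\ln(3\sqrt\kappa/\tau)+2.\tag{3.11}$$

(ii) *Suppose that the method is restarted, by setting $\beta_{k+1}=0$, whenever $\|g_{k+1}\|<\|g_k\|/(200\kappa)$. If $n\ge1$ and $\varepsilon\le(2\kappa n)^{-C}$, then*
$$\|g_n\|\le23\kappa\exp(-2n/\sqrt\kappa)\|g_0\|.$$

*Proof.* (i) Let $n=\lceil\frac12\sqrt\kappa\ln(3\sqrt\kappa/\tau)\rceil$ and $K=\max\{\kappa,n,\sqrt\kappa/\tau\}$. Suppose that $\|g_k\|>\tau\|g_0\|$ for all $k\le n+1$. Applying Theorem 3.3 to successively longer initial segments gives $\|g_k\|\le\sqrt\kappa\|g_0\|$, and hence (3.5), for every $k\le n$. Then (3.6) gives $\|g_n\|\le\tau\|g_0\|$, a contradiction.

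(ii) Take $K=200\kappa n$. By Theorem 3.3, the first $l$ steps after a start multiply the gradient norm by at most $23\kappa\exp(-2l/\sqrt\kappa)$, if none of them triggers a restart. If the next step triggers one, the factor over these $l+1$ steps is at most $\exp(-2(l+1)/\sqrt\kappa)$, because $23/200<\exp(-2)$. Multiplying over the segments proves the claim. □

**Remark 3.5.** Let $\kappa^{-1}I\preceq\nabla^2f\preceq I$, let $\nabla^2f$ have Lipschitz constant $\Lambda$, and let $x^*$ be the minimizer. By Lemma 2.1, the method of Section 2 is an $\varepsilon$-run with $A=\nabla^2f(x^*)$ and $\varepsilon=\Lambda\sqrt\kappa\|x_0-x^*\|$. So (3.11) holds in a neighborhood of $x^*$ whose radius is polynomial in $\tau/\kappa$ and independent of the dimension.

Until the tolerance is reached, the steps satisfy
$$|g_{k+1}^Td_k|=O^*(\varepsilon)G_k,\qquad f(x_k)-f(x_{k+1})=\big(\tfrac12+O^*(\varepsilon)\big)\alpha_kG_k.$$
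For small $\varepsilon$ they are therefore strong Wolfe steps, as required in [3].

**Remark 3.6.** If $L$ is unknown, one may use
$$\nu_k=\frac{(1+u)\|g_k-g_{k-1}\|^2}{\alpha_{k-1}d_{k-1}^T(g_k-g_{k-1})}$$
in (1.4). For $u=1$ this is the parameter of Hager and Zhang [16]. In the proof of Theorem 3.3 we then have $\nu_j=c(Q_{j-1}+\tilde E_j)+O^*(\delta)$. Part (iv) holds with $\tilde m_j=1$, and the conclusions are unchanged.

## 4. The Sharpness of the Threshold

In this section $f$ is quadratic, and the recurrences in (2.3) are exact except possibly for the choice of $d_0$. In the first two theorems the steps are arbitrary positive numbers for which the iteration is defined. They may be chosen with full knowledge of the problem.

**Theorem 4.1.** *Let $0\le\nu<\nu_*$. There are constants $\Gamma>1$ and $c_1,C>0$, depending only on $u$ and $\nu$, with the following property. For each $n\ge1$ there is a symmetric matrix $A$ of order $n+2$, with spectrum in $[1/(Cn^2),1]$, such that for all sufficiently small $\varepsilon>0$ the MLS method started with $g_0=e_0$ and $d_0=-e_0+\varepsilon e_1$ satisfies*
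$$\max_{k\le n}D_k\ge c_1\Gamma^n\varepsilon\tag{4.1}$$
*for every choice of step lengths.*

*Proof.* Suppose that a number $\omega_k\in(0,2]$ satisfies
$$Q_k-\nu\le\omega_kQ_{k-1}\le Q_k+cE_k-\nu.\tag{4.2}$$
Comparing the coefficients of $\xi_{k-1}^\pm$ and $\zeta_{k-1}^\pm$ shows that the bracket in (2.5) is at least $\omega_k\ell_{k-1}$, whatever the defects are. We construct periodic sequences $Q_k,E_k,\omega_k$ such that (4.2) holds, $\|T(Q,E)\|\le1$, and, over one period, $\prod E_k=\prod Q_k$ and $\prod\omega_k>1$.

(i) If $\nu<c/4$, take $Q_k=E_k=\frac14$ and $\omega_k=\min\{2,1+c-4\nu\}$.

(ii) Otherwise $0<\nu<c/(c+1)$. Choose $\lambda$ with $\nu/c<\lambda<1-\nu$, and put $\omega=\min\{1,c\lambda-\nu\}$. Choose a period $P\ge3$ with $2^{P-2}\omega>1$. For $0<h\le\min\{\nu,c\lambda-\nu,1-\nu\}$, use the following values, with $E_0=0$ as always.

| $k \bmod P$ | $Q_k$ | $E_k$ | $\omega_k$ |
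|---|---|---|---|
| $0$ | $\nu+h$ | $(\nu+h)(h/\lambda)^{P-1}$ | $1$ |
| $1$ | $h$ | $\lambda$ | $\omega$ |
| $2,\dots,P-1$ | $h$ | $\lambda$ | $2$ |

Condition (4.2) and the two product conditions follow by substitution. As $h\to0$, the tridiagonal matrix $T(Q,E)$ tends, uniformly in its order, to a block diagonal matrix of norm at most $\nu+\lambda<1$. Fix $h$ so small that $\|T(Q,E)\|<1$.

In both cases let $A=T(Q,E)$ have order $n+2$. Consecutive products of $E_k/Q_{k-1}$ are bounded, by periodicity. So the entries of $B^{-1}$ are bounded, and $\|A^{-1}\|\le Cn^2$. Choose $\Gamma>1$ and $c_1>0$ such that $\sqrt{Q_0E_1}\,\omega_1\cdots\omega_n\ge2c_1\Gamma^n$ for all $n$.

Fix $n$, and suppose that (4.1) fails for some runs with $\varepsilon\to0$. Their defects are $O(\varepsilon)$, so their steps are asymptotically exact. By induction on $k\le n$, their vectors and coefficients converge to those in (2.8), and $\varphi_k\to1$. We have
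$$\xi_0-\zeta_0=-\varepsilon g_1^Te_1,\qquad\text{so}\qquad\ell_0=\varepsilon\sqrt{Q_0E_1}+o(\varepsilon).$$
By (2.5) and (4.2), $\ell_k\ge\omega_k\ell_{k-1}-o(\varepsilon)$. Since $Q_n<1$, it follows that $D_n\ge\ell_n\ge(2c_1\Gamma^n-o(1))\varepsilon$, a contradiction. □

In the limiting CG run, consecutive gradients are orthogonal and have comparable norms. Near that run no step length can reduce the gradient norm by more than a fixed factor, so (3.5) holds with $K=O(n^2)$. Hence *some line search guarantees the estimates (3.6) if and only if $\nu\ge\nu_*$.*

For $\nu<c/4$ the instability needs no special initial error, and the defects grow to a constant size.

**Theorem 4.2.** *Let $0\le\nu<c/4$. Let $A=T(Q,E)$ have order at least $n+2$ and all $Q_j=E_{j+1}=\frac14$, so that $4A$ is a second-difference matrix up to signs. Let $g_0=e_0=-d_0$. There are constants $\delta,c_2>0$ and $\Gamma>1$, depending only on $u$ and $\nu$, such that for any step lengths*
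$$\max_{k\le n}D_k\le\delta\quad\Longrightarrow\quad D_n\ge c_2\Gamma^{\,n-1-j}D_j\quad(0\le j<n).\tag{4.3}$$

Thus, in a sufficiently large dimension, any nonzero defect $D_j\le\delta$ forces some defect to exceed $\delta$ by step $j+O(\ln(1/D_j))$.

*Proof.* Here $Q_j$ and $E_j$ denote the coefficients of the run. Fix $1<\Gamma<\min\{2,1+c-4\nu\}$. At $Q_{j-1}=Q_j=E_j=\frac14$ and $\varphi_j=1$, formula (2.5) expresses $\ell_j-\Gamma\ell_{j-1}$ as a combination of $\xi_{j-1}^\pm$ and $\zeta_{j-1}^\pm$ with four positive coefficients. Hence, near these values,
$$\ell_j\ge\Gamma\ell_{j-1}+c_2D_{j-1}.\tag{4.4}$$
We must show that the coefficients stay near these values.

Put $w_j=v_j-e_j$, $\theta_0=0$ and $\theta_{j+1}=\|w_{j+1}\|+|Q_j-\frac14|$. We prove by induction that $\theta_{j+1}\le C_1D_j$. Throughout, $C_1\ge1$, the number $C_1^2\delta$ is small, and the constants in $O(\cdot)$ do not depend on $C_1$. The case $j=0$ follows from $\xi_0=\zeta_0=1-\alpha_0/4$.

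The vector $v_j$ lies in the span of $e_0,\dots,e_j$. Comparing last components in (2.6) gives
$$4a_j=\frac{e_j^Tv_j}{e_{j+1}^Tv_{j+1}},\qquad e_j^Tv_j=1-\tfrac12\|w_j\|^2.\tag{4.5}$$

Assume the claim for $j<k$, where $1\le k\le n$. Put $S_j=D_j+D_{j-1}+D_{j-2}$, where defects with negative index are zero. For $1\le j\le k$, relations (4.5), (1.4) and (2.6) give successively
$$r_j=\frac{a_{j-1}}{Q_{j-1}}=1+O(C_1S_j),\qquad\varphi_j=1+O(S_j),\qquad E_j=\tfrac14+O(C_1S_j).$$
Consequently
$$(-1)^k\frac{Ad_k}{\|g_k\|}=-Av_k+E_k\Big(v_k+\frac{v_{k-1}}{r_k}\Big)=-\tfrac14(e_k+e_{k+1})+O(C_1S_k).$$
The definition of $\zeta_k$ now gives $\alpha_k=4+O(C_1S_k)$, and hence $\theta_{k+1}=O(C_1S_k)$. So (4.4) holds for $1\le j\le k$. Since $\ell_0=0$ and $D_k\ge\ell_k$, we obtain the conclusion of (4.3) with $k$ in place of $n$.

It remains to improve the bound on $\theta_{k+1}$. Put $\eta_j=\Gamma^{j-k}D_k$. For $j\le k$ we now have $S_j=O(\eta_j)$ and $\theta_{j+1}^2=O(C_1^2\eta_j^2)=O(\eta_j)$. By (4.5), $a_j=\frac14+O(\eta_j)$ and $e_j^Tw_j=O(\eta_j)$. For $j\ge1$ we also have
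$$e_{j-1}^Tw_j=v_{j-1}^Tv_j-w_{j-1}^Tw_j=O(\eta_j).$$
Therefore $v_j^TAv_j=\frac12+O(\eta_j)$, and (2.6) yields
$$Q_j+E_j=\tfrac12+O(\eta_j),\qquad w_{j+1}=(4A-2I)w_j-w_{j-1}+O(\eta_j).$$
The Chebyshev polynomials of the second kind satisfy $\|U_i(2A-I)\|\le i+1$. Since $w_0=0$ and $w_1=O(\eta_0)$, it follows that
$$\|w_{k+1}\|=O\Big(\sum_{j\le k}(k-j+1)\eta_j\Big)=O(D_k).$$
Also $E_j=\varphi_ja_{j-1}^2/Q_{j-1}=\frac12-Q_{j-1}+O(\eta_j)$. Thus $Q_j=Q_{j-1}+O(\eta_j)$, and $Q_k=\frac14+O(D_k)$. We conclude that $\theta_{k+1}=O(D_k)$. Choosing first $C_1$ large and then $\delta$ small completes the induction. □

Finally, we show that the instability can destroy the $\sqrt\kappa$ rate. The examples contain a two-dimensional zigzag like that of steepest descent [17].

**Theorem 4.3.** *Consider either*

(a) *the exact line search, with any $\nu\ge0$; or*

(b) *the right-angle line search, with $0\le\nu<c/4$.*

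*There are constants $c_3,C>0$, depending only on $u$ and $\nu$, such that for every $\kappa\ge2C$, $0<\varepsilon<1$ and $n\ge1$ there is an $\varepsilon$-run on a quadratic of condition number $\kappa$, whose only error is in $d_0$, with*
$$\|g_k\|\ge c_3\varepsilon(1-C/\kappa)^k\|g_0\|,\qquad\|g_{k+1}\|\ge c_3\|g_k\|\qquad(0\le k\le n).\tag{4.6}$$

*Proof.* We use constant coefficients $\alpha$ and $\beta$. Put $Z_k=-g_{k+1}^Td_k$ and $Y_k=g_{k+1}^Tg_k$. A solution of $g_{k+1}=g_k+\alpha Ad_k$ and $d_{k+1}=-g_{k+1}+\beta d_k$ with $G_k>0$ is a run of the required kind if, respectively,
$$\begin{aligned}&\text{(a)}\quad Z_k=0,\quad Y_k\le0,\quad\beta G_k=N_{k+1}+Y_k;\\&\text{(b)}\quad Y_k=0,\quad Z_k\ge0,\quad\beta(G_k+uZ_k)=N_{k+1}+\nu\alpha Z_k.\end{aligned}\tag{4.7}$$
For fixed $\alpha$ and $\beta$, these conditions are preserved by scaling and by orthogonal direct sums.

For $\rho,t\in(0,1)$ put
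$$\beta=t\rho^2,\qquad\alpha=(1+\rho)(1+t\rho),\qquad\kappa=\frac{\alpha}{(1-\rho)(1-t\rho)}.$$
For the matrix $\operatorname{diag}(1/\kappa,1)$, the recurrences have the solution
$$g_k=\rho^k\big(x,\ (-1)^ky\big),\qquad d_k=-\rho^k\Big(\frac x{1-t\rho},\ \frac{(-1)^ky}{1+t\rho}\Big).\tag{4.8}$$
It satisfies (4.7a) if $t=\frac12$, $x^2=1-t\rho$ and $y^2=1+t\rho$. It satisfies (4.7b) if $x=y=1$ and
$$t+ct^2\rho^2-\nu t(1+\rho)(1+t\rho)-1=0.$$
At $\rho=1$ the left side is a quadratic in $t$ with values $-1$ at $t=0$ and $c-4\nu>0$ at $t=1$. So it has a simple root in $(0,1)$, which persists for $\rho$ near $1$. In both cases every large $\kappa$ is attained, with $1-\rho=O(1/\kappa)$ and with $t$ bounded away from $0$ and $1$.

By (2.8), linear CG for the matrix $T(Q,E)$ of order $n+2$, with $Q_j=1/\alpha$ and $E_j=\beta/\alpha$, has the same coefficients. It satisfies both lines of (4.7) for $k\le n$. The spectrum of this matrix lies in
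$$\big[(1-\sqrt\beta)^2/\alpha,\ (1+\sqrt\beta)^2/\alpha\big]\subset[1/\kappa,1].$$
Take the direct sum of this CG run and of (4.8) multiplied by $c'\varepsilon$, where $c'>0$ is a small constant. Then $\|d_0+g_0\|\le\varepsilon\|g_0\|$. The squared gradient norms of the two summands are proportional to $\beta^k$ and $\rho^{2k}$, which gives (4.6). □

For small $\varepsilon$, $\tau=\varepsilon^2$ and large $n$, the runs in Theorem 4.3 need $\Omega(\kappa\ln(1/\tau))$ iterations. For large $\kappa$ they never trigger the restart of Corollary 3.4(ii). With that restart, $\nu\ge\nu_*$ and the right-angle line search, the same problems and the same initial errors need only $O(\sqrt\kappa\ln(\kappa/\tau))$ iterations.

Theorem 4.3 concerns two particular line searches. For arbitrary step lengths below the threshold we have proved growth of the defects, but not a lower bound on the number of iterations.

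In the original scaling, the choice $u=1$ used in the experiments of [3] gives the threshold $\nu=2L/3$. The LS1 method, for which $\nu=0$, lies below the threshold at every scale.
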